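# A Short Proof of the Error-Dependency Bound for the Naïve Bayes Classifier with Two Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuncheva and Hoare bounded the excess of the Naïve Bayes error over the Bayes error for two equiprobable classes and two binary features which are independent within one class. We give a short, self-contained proof of their bound and show that it is tight. In terms of covariances, the same proof covers arbitrary priors and dependency within both classes. Throughout, the probabilities are known and positive, and ties go to a fixed class.

**Keywords**

Pattern recognition; Naïve Bayes classifier; Binary features; Excess error; Q statistic; XOR

## I. Introduction

The Naïve Bayes classifier (NB) labels an object $\mathbf{x}=[x_1,\ldots,x_n]^T$ as if its features were independent within each class $\omega_i$. The optimal (Bayes) classifier selects the class which maximises $P(\omega_i)P(\mathbf{x}\mid\omega_i)$. NB does the same after replacing the class-conditional probability mass function (pmf) by

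$$\hat P(\mathbf{x}\mid\omega_i)=\prod_{j=1}^{n}P(x_j\mid\omega_i). \tag{1}$$

The price of this replacement is $\Delta E=E-E_B$, where $E$ is the NB error and $E_B$ is the Bayes error. Four lines of earlier work bear on the present study.

- When a two-class rule is built from approximate probabilities, the cost of a wrong decision is bounded by the approximation error at that point [1, Ch. 2]. Bounds of this type are developed for NB in [3].
- With binary features NB is a linear classifier, so it cannot produce the XOR labelling [2, 6].
- Dependencies within different classes may offset one another [7, 9]. In particular, with two binary features and two classes, equal priors and equal class-conditional covariances give $\Delta E=0$ [4].
- For two equiprobable classes and two binary features independent within one class, Kuncheva and Hoare [5] prove that NB errs on at most three of the four points (their Theorem 1). From this they obtain a bound on $\Delta E$ in terms of Yule's $Q$ (their Theorem 2).

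Our subject is the last result, for which the proof in [5] is the only one known to us. Most of that proof goes into excluding four errors. It sets up a system of equations and inequalities, introduces four slack variables, and substitutes bounds for them. The substitution needs a separate argument about the signs of two factors.

We observe instead that four errors would force NB to produce the XOR labelling, which a one-line identity rules out. The ingredients are the standard ideas in the first two items above and a classical identity for $2\times2$ tables, all proved below. What we add is their combination. It uses neither equal priors nor independence within a class, so the shorter proof also gives a more general statement.

Section II introduces the notation and proves the bound. Section III shows that the bound of [5] is tight, and Section IV concludes.

## II. The bound for two classes and two binary features

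### A. Bayes error and Naïve Bayes error

Write the points of the feature space as $00,01,10,11$. In this order, let their probabilities be $a,b,c,d$ for class $\omega_1$ and $e,f,g,h$ for class $\omega_2$. As in [5], all eight are positive. The priors are positive but need not be equal. Define the true margin and the NB margin by

$$\begin{aligned}
m(\mathbf{x})&=P(\omega_1)P(\mathbf{x}\mid\omega_1)-P(\omega_2)P(\mathbf{x}\mid\omega_2),\\
\hat m(\mathbf{x})&=P(\omega_1)\hat P(\mathbf{x}\mid\omega_1)-P(\omega_2)\hat P(\mathbf{x}\mid\omega_2).
\end{aligned} \tag{2}$$

NB chooses $\omega_1$ if $\hat m(\mathbf{x})\ge0$ and $\omega_2$ otherwise. It *misclassifies* $\mathbf{x}$ if the chosen class has strictly smaller true posterior probability than the other class. The error conditions in [5] are strict inequalities which leave ties aside, so every error counted there is also counted here.

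At each point, the error probabilities of the two possible decisions differ by $|m(\mathbf{x})|$. Hence

$$\Delta E=\sum_{\mathbf{x}\text{ misclassified}}|m(\mathbf{x})|. \tag{3}$$

### B. The effect of dependency

The following identity is classical [8] and is also used in [5]:

$$P(00\mid\omega_1)-\hat P(00\mid\omega_1)=a(a+b+c+d)-(a+b)(a+c)=ad-bc.$$

Since $P$ and $\hat P$ have the same marginals, their difference is then $-(ad-bc)$ at $01$ and $10$, and $ad-bc$ at $11$. The same holds for $\omega_2$ with $eh-fg$. Therefore

$$m=\hat m+\delta\ \text{ at }00,\,11,\qquad m=\hat m-\delta\ \text{ at }01,\,10, \tag{4}$$

where

$$\delta=P(\omega_1)(ad-bc)-P(\omega_2)(eh-fg) \tag{5}$$

is the difference of the prior-weighted class-conditional covariances.

### C. Proof of the bound

**Theorem 1.** Consider two classes and two binary features, with positive priors and pmfs, and with NB ties going to $\omega_1$. Then NB misclassifies at most three of the four points, and

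$$\Delta E\le3|\delta|. \tag{6}$$

The inequality is strict if $\delta\ne0$.

**Proof.** Exchanging the values 0 and 1 of one feature reverses the sign of $\delta$, so we may assume $\delta\ge0$. By (4), a misclassification requires

$$\hat m<0<m=\hat m+\delta\ \text{ at }00,\,11,\qquad \hat m-\delta=m<0\le\hat m\ \text{ at }01,\,10. \tag{7}$$

Its cost $|m|$ is therefore less than $\delta$ at $00$ and $11$, and at most $\delta$ at $01$ and $10$.

The NB odds

$$r(\mathbf{x})=\frac{P(\omega_1)}{P(\omega_2)}\cdot\frac{P(x_1\mid\omega_1)}{P(x_1\mid\omega_2)}\cdot\frac{P(x_2\mid\omega_1)}{P(x_2\mid\omega_2)}$$

satisfy

$$r(00)\,r(11)=r(01)\,r(10), \tag{8}$$

because the two sides consist of the same factors. If all four points were misclassified, (7) would make the left side less than 1 and the right side at least 1. So (3) has at most three terms, which gives (6). Any three points include $00$ or $11$, so the inequality is strict when $\delta>0$. ∎

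The bound of [5] is a special case of (6), written in terms of $Q$.

**Theorem 2** (Kuncheva and Hoare [5]). In the setting of Theorem 1, let the classes be equiprobable and the features be independent within $\omega_2$. Put $Q=\frac{ad-bc}{ad+bc}$. Then

$$\Delta E\le\frac32\,|ad-bc|=\frac{3\,|Q|\,ab(1-a-b)}{a(1-Q)+b(1+Q)}, \tag{9}$$

with strict inequality if $Q\ne0$.

**Proof.** Here $\delta=\frac12(ad-bc)$, so the inequality is (6). The equality follows from

$$a(1-Q)+b(1+Q)=\frac{2abc+2abd}{ad+bc}=\frac{2ab(1-a-b)}{ad+bc}. \qquad ∎$$

In [5] the bound is derived for $Q>0$, with an appeal to symmetry, and is printed without the absolute value. Formula (9) covers both signs.

Theorem 1 has two further consequences. First, NB is optimal whenever $\delta=0$. For equal priors this is the result of [4]. Second, a remark in [5] states that four errors become possible once the features are dependent within both classes. Theorem 1 shows that they do not, as long as NB uses (1) for both classes and sends ties to a fixed class.

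## III. Tightness of the bound

### A. Approaching the bound

In [5], tightness is illustrated by simulation. We prove it for every positive pmf of class $\omega_1$. This argument is not needed for Theorems 1 and 2.

**Theorem 3.** Let the classes be equiprobable, and fix a positive pmf $(a,b,c,d)$ for $\omega_1$. The supremum of $\Delta E$ over the positive pmfs for $\omega_2$ with independent features is $\frac32|ad-bc|$.

**Proof.** Put $D=ad-bc$ and $p_j=P(x_j=1\mid\omega_1)$. Theorem 2 gives the upper bound and settles the case $D=0$. Exchanging the values of one feature reverses the sign of $D$. Doing so for both features preserves $D$ and replaces each $p_j$ by $1-p_j$. We may thus assume $D>0$ and $p_1+p_2\ge1$.

For $0<t<1$, let the features be independent within $\omega_2$, with

$$P(x_j=1\mid\omega_2)=p_j+t\,p_j(1-p_j)\in(0,1).$$

Then $1/r(\mathbf{x})=\big(1+t(x_1-p_1)\big)\big(1+t(x_2-p_2)\big)$. Using $1-p_1\le p_2$ and $1-p_2\le p_1$, we get

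$$\frac1{r(11)}>1,\qquad \frac1{r(10)}\le1-t^2p_2^2<1,\qquad \frac1{r(01)}\le1-t^2p_1^2<1.$$

So NB assigns $11$ to $\omega_2$, and assigns $01$ and $10$ to $\omega_1$.

As $t\to0$, $\hat m$ tends to 0 at every point. By (4), $m(11)\to D/2$, while $m(01)$ and $m(10)$ tend to $-D/2$. These three points are therefore misclassified for small $t$, and their contribution to (3) tends to $\frac32D$. ∎

### B. A numerical example

Take $(a,b,c,d)=(0.4,0.1,0.1,0.4)$, for which the bound (9) equals $0.225$. Table I shows the construction with $t=0.04$. It gives $\Delta E=0.21985$.

**TABLE I.** A problem close to the bound (equal priors)

| $\mathbf{x}$ | $P(\mathbf{x}\mid\omega_1)$ | $\hat P(\mathbf{x}\mid\omega_1)$ | $P(\mathbf{x}\mid\omega_2)$ | Bayes label | NB label | Contribution to $\Delta E$ |
|---|---|---|---|---|---|---|
| 00 | 0.4 | 0.25 | 0.2401 | $\omega_1$ | $\omega_1$ | 0 |
| 01 | 0.1 | 0.25 | 0.2499 | $\omega_2$ | $\omega_1$ | 0.07495 |
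| 10 | 0.1 | 0.25 | 0.2499 | $\omega_2$ | $\omega_1$ | 0.07495 |
| 11 | 0.4 | 0.25 | 0.2601 | $\omega_1$ | $\omega_2$ | 0.06995 |

The example also shows that the bound needs some convention on ties. At $t=0$ the NB margin vanishes at all four points. Resolving each tie in favour of the wrong class would give four errors and $\Delta E=0.3$.

## IV. Conclusions

For two classes and two binary features, the true margin differs from the NB margin by $\pm\delta$, with the signs arranged as in XOR. Each error therefore costs at most $|\delta|$. With positive probabilities and ties going to a fixed class, four errors would require a labelling which NB cannot produce. These two observations prove the bound of Kuncheva and Hoare, and give its covariance form without their assumptions of equal priors and independence within one class. The argument relies on the $2\times2$ identity (4), and we make no claim for more than two features.
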